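# Functional Variance Processes Under Random Designs: Identification From Four Measurements and Minimax Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A functional variance process is the random log-variance trajectory of the noise with which a random signal is recorded. Its established estimators use residuals from individually smoothed curves and need dense sampling. We consider $n$ subjects, each measured at $m$ independent random times, with independent standardized errors of a common unknown law. Four measurements per subject identify the covariance of the variance process, and three in general do not. For cumulants of order $k\ge2$ the threshold is $2k$. At or above the threshold, the minimax rate in both the $L^2$ and the uniform norm is, up to logarithmic factors,

$$n^{-1/2}+(nm)^{-\beta/(2\beta+1)}+(nm^2)^{-1/(2+\gamma)},\qquad \gamma=\min\{1/\alpha,\ 1/\beta+1/(2\alpha)\}.$$

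Here signal and log-variance trajectories lie in known Hölder balls of orders $\alpha$ and $\beta$, and the design density is $\beta$-smooth and bounded below. The errors have a bounded density and exponential tails, with a bounded variation condition added if $\min(\alpha,\beta)<1$. In particular, if $\alpha\ge\beta$, four measurements give the univariate rate that would be optimal for known signals, although no individual signal can be recovered. We also obtain rates for eigenfunctions and determine, up to logarithmic factors, the sampling frequency needed for root-$n$ inference.

KEY WORDS: Cumulant, Eigenfunction, Longitudinal Data, Phase Transition, Sparse Grid, Variance Function.

## 1. INTRODUCTION

Subjects in a longitudinal study may differ as much in the variability of their measurements as in their level. Mixed-effects location scale models describe such differences parametrically (Hedeker, Mermelstein and Demirtas 2008). A nonparametric description is due to Müller, Stadtmüller and Yao (2006), who assign to each subject a smooth signal $S$ and a smooth log-variance trajectory $V$, called the functional variance process. The covariance $G_V$ of this process and its eigenfunctions describe how patterns of variability differ between subjects. The concept has since been used for volatility (Müller, Sen and Stadtmüller 2011) and in functional regression (Chou and Chiou 2026).

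The estimators of Müller *et al.* (2006) and Chou and Chiou (2026) smooth each curve and then analyze log squared residuals. This requires the number $m$ of measurements per curve to diverge. Müller *et al.* (2006) named longitudinal designs and inference as topics for further work. For the signal, these topics are well understood, because the covariance of $S$ can be read from products of two measurements at distinct times; see Yao, Müller and Wang (2005), Cai and Yuan (2010), Zhang and Wang (2016) and Yan and Yao (2026). For the variance process there is a basic obstacle. When a subject is seen only a few times, the signal cannot be estimated consistently, and residuals do not approximate the errors.

In this article we determine how many measurements at random times are needed to learn $G_V$, and how accurately it can then be learned. The required number is four. Under Hölder conditions on the trajectories and the design density, and the error conditions of Section 2, we find the minimax rate for all $m\ge4$ up to logarithmic factors. For twice differentiable trajectories it is $n^{-1/2}+(nm)^{-2/5}$. This is also the rate for estimating an ordinary mean curve (Cai and Yuan 2011), even though $G_V$ is a surface that must be extracted from the joint law of four measurements. If the signal is rougher than the variance process, a further term appears.

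Three lines of work are closely related. The first is variance estimation from differences in a single regression (Müller and Stadtmüller 1987). Wang, Brown, Cai and Levine (2008) found the effect of a rough mean under fixed designs, and Shen, Gao, Witten and Han (2020) under random designs. Our lower bound adapts the moment matching of the former and the two-scale perturbations of the latter. Lin and Wang (2022) use close pairs to estimate the noise variance of sparse functional data. In all these papers the variance is nonrandom.

The second is the preprint *Replication Design, Identification and Minimax Estimation of Nonlinear Latent Covariance* (2026). It treats covariances of latent features that can be represented by $d$ replicates, including expectations of bounded kernels, and makes minimax comparisons for designs with $2d$ trials. The sufficiency of four measurements is an instance of the same counting principle. In that setting the number of distinct times has a polynomial cost. Here the kernel is unbounded, there are no replicates, $m$ may grow, and the absence of replicates has no polynomial cost when $S$ is as smooth as $V$. We also show that three measurements can fail within a location-scale model whose error law is known.

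The third is sparse grid approximation (Smolyak 1963). Smoothness of trajectories is known to give nearly univariate rates for the covariance of the signal (Cai and Yuan 2010; Belhakem 2026). Our main technical step carries this effect through the singular function $\log(x-x')^2$ without assuming a smooth error density.

The model is described in Section 2 and the estimator in Section 3. Section 4 contains the results on identification (Theorem 1), minimax rates (Theorem 2), and eigenfunctions and weak convergence (Theorem 3). Section 5 draws consequences for study design, and Section 6 discusses limitations. Estimation details, assumptions and proofs are in Appendices A.1, A.2 and A.3.

## 2. DECOMPOSING LONGITUDINAL DATA

We observe pairs $(T_{ij},X_{ij})$ with

$$X_{ij}=S_i(T_{ij})+\exp\{V_i(T_{ij})/2\}\,\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m. \tag{1}$$

The $(S_i,V_i)$ are independent copies of a pair $(S,V)$ of random functions on $[0,1]$, which may depend on each other in any way. The times are i.i.d. with density $f$, and the errors are i.i.d. copies of $\varepsilon$. Trajectories, times and errors are mutually independent, and all their laws are unknown. We write $\sigma=\exp(V/2)$. The log squared noise is $V_i(T_{ij})+\log\varepsilon_{ij}^2$, as in the decomposition of Müller *et al.* (2006).

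The targets are the cumulant functions

$$\Gamma_k(t_1,\ldots,t_k)=\operatorname{cum}\{V(t_1),\ldots,V(t_k)\},\qquad k\ge2 .$$

The most important is $\Gamma_2=G_V$, with eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and eigenfunctions $\psi_1,\psi_2,\ldots$. Rescaling $\varepsilon$ shifts $V$ by a constant and leaves every $\Gamma_k$ unchanged, so the errors need not be normalized.

Rates are studied over the class $\mathcal P=\mathcal P(\alpha,\beta,L)$ defined in Appendix A.2. In this class $S$ and $V$ lie in Hölder balls of radius $L$ and orders $\alpha>0$ and $\beta>0$, and $f$ is $\beta$-smooth and bounded below. The error density $p$ is bounded and has an exponential moment. Only if $\min(\alpha,\beta)<1$ do we also require $p(x)$ and $xp(x)$ to have bounded variation. Normal, Laplace, exponential and uniform errors are all covered for suitable $L$. The subclass with standard normal errors and uniform design is denoted by $\mathcal P_0$.

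If two measurements $X,X'$ could be taken at the same time $t$, the signal would cancel from their difference, giving

$$E\{\log(X-X')^2\mid S,V\}=V(t)+\kappa=:Y(t),\qquad \kappa=E\log(\varepsilon-\varepsilon')^2 . \tag{2}$$

The processes $Y$ and $V$ have the same cumulants of order $k\ge2$. In model (1), however, all times are distinct, so (2) has to be reached by extrapolation.

## 3. ESTIMATION FROM PAIRS OF MEASUREMENTS

We replace each trajectory $Y_i$ by surrogates $\hat Y_i^J$, $J=0,1,\ldots$, that can be computed from as few as two measurements. They need not be close to $Y_i$. What matters is that their conditional bias is small, since their variance is reduced by averaging over subjects. The procedure has five steps, given in full in Appendix A.1.

1. Split the subjects into halves, and estimate the design density for each half from the other half.

2. Split the measurements of each subject into $2k$ groups, arranged in $k$ couples. Each couple gives its own surrogates, and different couples are conditionally independent.

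3. Decompose $\log x^2$ into pieces $g_q(x)$ that vary on the scale $2^{-q}$. Evaluate each piece at the differences between the two groups of a couple.

4. Smooth each piece over its two time arguments on a sparse grid, restrict the result to the diagonal, and smooth along the diagonal. Summing over $q$ gives $\hat Y_i^J$.

5. Multiply the increments $\hat Y_i^J-\hat Y_i^{J-1}$ from different couples, keeping the products whose levels sum to at most a given $J_*$. Average over subjects and convert moments into cumulants.

The grid in Step 4 is matched to the piece. Fine pieces of the logarithm have large derivatives and need a finer time resolution. They also have small variance, because differences rarely fall near zero. The grids are chosen so that these effects cancel. For known $f$ and up to logarithmic factors, $\hat Y_i^J$ then has conditional bias at most $2^{-J}$ and conditional variance at most

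$$v_J=\frac{2^{J/\beta}}{m}+\frac{2^{J\gamma}}{m^2},\qquad \gamma=\min\Big\{\frac1\alpha,\ \frac1\beta+\frac1{2\alpha}\Big\}. \tag{3}$$

Step 5 preserves this relation between bias and variance for products of any fixed order.

## 4. IDENTIFICATION AND ASYMPTOTIC RESULTS

Constants $c,C,C_1,\ldots$ are positive and depend only on $\alpha,\beta,L$ and $k$, unless indicated otherwise. The first result gives the number of measurements needed for identification.

**Theorem 1.** *Let $k\ge2$.*

*(a) Suppose that $m\ge2k$. Among all models (1) with continuous trajectories, $E|V(t)|^k<\infty$ for all $t$, nondegenerate errors and $f>0$ almost everywhere, the law of one subject's data determines $\Gamma_k$.*

*(b) Suppose that $m\le2k-1$. Every class $\mathcal P$ contains two models with the same law of the data and different $\Gamma_k$. They have uniform design, infinitely differentiable trajectories and the same symmetric log-concave error law.*

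*(c) If $m\le 2k-1$ and $n\ge2$, then $\inf_{\check\Gamma}\sup_{\mathcal P_0}E\|\check\Gamma-\Gamma_k\|_2^2\ge c(\log n)^{-2k}$, where the infimum is over all estimators.*

Thus three measurements permit no polynomial rate for $G_V$, even if the errors are known to be normal. To state the main result, let

$$\delta_{n,m}=\max\big\{(nm)^{-\beta/(2\beta+1)},\ (nm^2)^{-1/(2+\gamma)}\big\}. \tag{4}$$

Let $\hat\Gamma_k$ be the estimator of Appendix A.1, whose tuning uses $\alpha,\beta$ and $L$. Let $\tilde\Gamma_k$ be the cumulant function of the empirical distribution of the unobserved $V_1,\ldots,V_n$.

**Theorem 2.** *Let $k\ge2$. For all $n\ge2$ and $m\ge2k$,*

$$\sup_{\mathcal P}E\|\hat\Gamma_k-\tilde\Gamma_k\|_\infty^2\le C_1(\log n)^{C_2}(\delta_{n,m}^2+n^{-2}), \tag{5}$$

$$\sup_{\mathcal P}E\|\hat\Gamma_k-\Gamma_k\|_\infty^2\le C_1\{n^{-1}+(\log n)^{C_2}\delta_{n,m}^2\}. \tag{6}$$

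*Conversely,*

$$\inf_{\check\Gamma}\sup_{\mathcal P_0}E\|\check\Gamma-\Gamma_k\|_2^2\ge c\,(n^{-1}+\delta_{n,m}^2). \tag{7}$$

The powers of $n$ and $m$ do not depend on $k$. Since (7) holds on $\mathcal P_0$, not knowing the error law and the design density costs at most a logarithmic factor relative to the normal model with uniform design.

Now take $k=2$. Write $\hat G_V=\hat\Gamma_2$ and $\tilde G_V=\tilde\Gamma_2$, and let $\hat\rho_j,\hat\psi_j$ be the ordered eigenvalues and the eigenfunctions of $\hat G_V$. Put

$$m_n^*=n^{\max\{1/(2\beta),\ \gamma/4\}} .$$

**Theorem 3.** *Let $m\ge4$.*

*(a) Fix $j$ and $g>0$, and consider the models in $\mathcal P$ for which $\rho_j\ge g$ and $|\rho_j-\rho_l|\ge g$ for all $l\ne j$. Uniformly over these models and over $m$, and for a suitable sign of $\hat\psi_j$,*

$$|\hat\rho_j-\rho_j|+\|\hat\psi_j-\psi_j\|_\infty=O_p\{n^{-1/2}+(\log n)^{C_2/2}\delta_{n,m}\}.$$

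*If $j=1$ and $g$ is small enough, every estimator $\check\psi$ satisfies $\sup E\min_\pm\|\check\psi\pm\psi_1\|_2^2\ge c(n^{-1}+\delta_{n,m}^2)$ over these models.*

*(b) There is a constant $C_3$ such that, if $m\ge m_n^*(\log n)^{C_3}$, then for every model in $\mathcal P$,*

$$\sqrt n\,\|\hat G_V-\tilde G_V\|_\infty\xrightarrow{p}0 .$$

*Moreover, $\sqrt n(\hat G_V-G_V)$ then converges weakly in $\ell^\infty([0,1]^2)$ to the centered Gaussian process with the covariance of $\{V(s)-EV(s)\}\{V(t)-EV(t)\}$. If instead $m=o(m_n^*)$, then $n\inf_{\check G}\sup_{\mathcal P_0}E\|\check G-G_V\|_2^2\to\infty$.*

## 5. APPLICATIONS TO LONGITUDINAL DESIGNS

All statements in this section concern $G_V$ over $\mathcal P$ with $m\ge4$, and logarithmic factors are omitted.

### 5.1 Smooth signals

If $\alpha\ge\beta$, the minimax rate is $n^{-1/2}+(nm)^{-\beta/(2\beta+1)}$. The lower bound for these two terms is proved with $S=0$, so knowing every signal would not improve the rate.

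For $\alpha=\beta=2$, four measurements give $n^{-2/5}$, and about $n^{1/4}$ measurements give the limit law of the sample covariance of the $V_i$. For comparison, the uniform bound for $G_V$ stated by Müller *et al.* (2006, Theorem 2) for a regular grid is at best $m^{-1/3}+n^{-1/4}$ under their bandwidth conditions.

### 5.2 Rough signals

If $\alpha<\beta$, rapid oscillations of the signal can imitate noise, and only close pairs of measurements reveal the difference. Comparing the terms in Theorem 2 gives the following regimes, where $m_n^\circ=n^{(\beta-\alpha)/(2\alpha\beta+2\alpha-\beta)}$.

| Smoothness | Measurements per subject | Minimax rate |
|---|---|---|
| $\beta/2<\alpha<\beta$ | $m\le m_n^\circ$ | $(nm^2)^{-\alpha/(2\alpha+1)}$ |
| | $m_n^\circ\le m\le n^{1/(2\beta)}$ | $(nm)^{-\beta/(2\beta+1)}$ |
| | $m\ge n^{1/(2\beta)}$ | $n^{-1/2}$ |
| $\alpha\le\beta/2$ | $m\le n^{1/(4\beta)+1/(8\alpha)}$ | $(nm^2)^{-2\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$ |
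| | $m\ge n^{1/(4\beta)+1/(8\alpha)}$ | $n^{-1/2}$ |

The exponent in the fourth row is that of Shen *et al.* (2020), with the number of within-subject pairs in place of the number of pairs in a single regression. The first row has no counterpart in their rate, because for a single curve that term never dominates. In both rows, doubling the number of visits has the same effect on the rate as quadrupling the number of subjects.

## 6. DISCUSSION AND CONCLUSIONS

The population structure of a functional variance process can be estimated without estimating any signal trajectory. Within $\mathcal P$, the covariance passes from being unidentified with three measurements to being estimable at a polynomial rate with four. Further measurements improve the rate until the estimator behaves as if the variance trajectories had been observed.

Several restrictions remain. The bounds (6) and (7) differ by a power of $\log n$, which we have not optimized. The estimator uses the smoothness orders, and it is designed to establish rates; its performance in small samples has not been examined. Trajectories are uniformly bounded, as in Müller *et al.* (2006), which excludes nondegenerate Gaussian processes. Finally, both the independence of the errors and the randomness of the times are used throughout. Serially correlated errors and informative visit times are not covered.

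## Appendix

### A.1 Estimation procedures

If $\delta_{n,m}<1/n$, keep only the first $m_0$ measurements of each subject, where $m_0$ is the smallest integer $m_0\ge2k$ with $\delta_{n,m_0}\le1/n$. We then write $m$ for $m_0$. This increases $\delta_{n,m}$ by at most $1/n$ and ensures that $\log m\le C\log n$. Set

$$N=nm,\quad \delta=\delta_{n,m},\quad \tau=\min(\alpha,\beta),\quad R=\lceil\log N\rceil,\quad d=R\lceil\beta\rceil,$$

$$J_*=\lceil\log_2(1/\delta)\rceil,\qquad \ell_*=\lceil J_*/\beta\rceil .$$

Let $P_j$ be the orthogonal projection in $L^2[0,1]$ onto the functions that are polynomials of degree at most $d$ on each dyadic interval of length $2^{-j}$. Its kernel $K_j(x,s)$ is symmetric and vanishes unless $x$ and $s$ lie in the same interval. Expansion in Legendre polynomials gives

$$|K_j(x,s)|\le(d+1)^22^j,\qquad \int|K_j(x,s)|\,ds\le(d+1)^2. \tag{8}$$

*Design density.* Split the subjects into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each half, let $\tilde f(t)$ be the average of $K_{\ell_*}(t,T_{ij})$ over all times in the other half. The densities satisfying (A2) below have a finite $N^{-1}$-net in the uniform norm. Let $\hat f$ be a member of a fixed such net that is closest to $\tilde f$. If $f$ is known, take $\hat f=f$.

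*Pieces of the logarithm.* Define

$$g_0(x)=\log\frac{1+x^2}{1+x^2/N^2},\qquad g_q(x)=\log\frac{x^2+4^{-q}}{x^2+4^{1-q}},\quad q\ge1,$$

so that

$$\sum_{q=0}^Jg_q(x)=\log(x^2+4^{-J})-\log(1+x^2/N^2). \tag{9}$$

*Weights.* For $0\le q\le J\le J_*$, put

$$b=\begin{cases}q+\lceil2\log_2R\rceil,&\tau\ge1,\\ 0,&\tau<1,\end{cases}\qquad B=\max\{b,\lceil J/\tau\rceil\},\qquad \ell=\lceil J/\beta\rceil .$$

Let $D_b=K_b$ and $D_j=K_j-K_{j-1}$ for $j>b$. The same symbols denote the corresponding operators. The weights are

$$A_{Jq}(t;s,s')=\sum_{j=b}^B\int K_\ell(t,x)\,D_j(x,s)\,K_{B+b-j}(x,s')\,dx . \tag{10}$$

*Surrogate trajectories.* Choose disjoint subsets $\mathcal I_1,\ldots,\mathcal I_{2k}$ of $\{1,\ldots,m\}$, each of size $m_1=\lfloor m/(2k)\rfloor$. For $l=1,\ldots,k$, set $\hat Y_{il}^{-1}=0$ and

$$\hat Y_{il}^J(t)=\frac1{m_1^2}\sum_{a\in\mathcal I_{2l-1}}\ \sum_{a'\in\mathcal I_{2l}}\ \sum_{q=0}^J\frac{A_{Jq}(t;T_{ia},T_{ia'})\,g_q(X_{ia}-X_{ia'})}{\hat f(T_{ia})\hat f(T_{ia'})}. \tag{11}$$

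*Moments and cumulants.* For $1\le h\le k$, let

$$Z_{ih}(t_1,\ldots,t_h)=\sum_{\substack{J_1,\ldots,J_h\ge0\\ J_1+\cdots+J_h\le J_*}}\ \prod_{l=1}^h\big(\hat Y_{il}^{J_l}-\hat Y_{il}^{J_l-1}\big)(t_l). \tag{12}$$

Let $\hat M_h$ be $n^{-1}\sum_iZ_{ih}$, truncated to the interval $[-(5L)^h,(5L)^h]$. Finally, $\hat\Gamma_k$ is the average over all permutations of the arguments of

$$\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{A\in\Pi}\hat M_{|A|}\big((t_l)_{l\in A}\big), \tag{13}$$

where $\Pi$ ranges over the partitions of $\{1,\ldots,k\}$.

### A.2 Assumptions and notation

Let $\mathcal H(a,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,\lceil a\rceil-1$ are bounded by $L$, the last of them being Hölder continuous with exponent $a-\lceil a\rceil+1$ and constant $L$. For $\alpha,\beta>0$ and $L\ge2$, the class $\mathcal P$ consists of the models (1) with the following properties.

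(A1) Almost surely, $S\in\mathcal H(\alpha,L)$ and $V\in\mathcal H(\beta,L)$.

(A2) The design density satisfies $f\in\mathcal H(\beta,L)$ and $f\ge1/L$.

(B1) The errors have a density $p\le L$, and $E\exp(|\varepsilon|/L)\le2$.

(B2) If $\min(\alpha,\beta)<1$, the functions $p(x)$ and $xp(x)$ have total variation at most $L$.

Under (B1), the positive and negative parts of $\log(\varepsilon-\varepsilon')^2$ each have expectation at most $4L$. Hence $|Y|\le5L$.

We write $x\lesssim y$ if $x\le C(\log n)^{C'}y$. Thus $R$, $d$, $B$ and $J_*$ are all $\lesssim1$. Since $\delta\ge N^{-\beta/(2\beta+1)}$, we have $2^{J_*}\le2\sqrt N$ and $2^{\ell_*}\le CN$. The estimator is bounded, so in proving upper bounds we may assume that $n$ exceeds any fixed constant.

For a random variable $\xi$, put $\|\xi\|_{(R)}=(E|\xi|^R)^{1/R}$. Rosenthal's inequalities hold with constants $O(R)$ (Johnson, Schechtman and Zinn 1985). Because $N^{1/R}\le e$, they give, for at most $N$ independent variables,

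$$\Big\|\sum_i(\xi_i-E\xi_i)\Big\|_{(R)}\lesssim\Big(\sum_i\operatorname{var}\xi_i\Big)^{1/2}+\max_i\|\xi_i\|_{(R)}, \tag{14}$$

$$\Big\|\sum_i|\xi_i|\Big\|_{(R)}\lesssim\sum_iE|\xi_i|+\max_i\|\xi_i\|_{(R)} . \tag{15}$$

Let $F$ be a random function on $[0,1]^h$, $h\le k$, that lies in the range of $P_{\ell_*}$ in each argument. By (8) and Hölder's inequality, $\|F\|_\infty\le(d+1)^{2h}2^{h\ell_*/R}(\int|F|^R)^{1/R}$. Therefore

$$(E\|F\|_\infty^2)^{1/2}\lesssim\sup_t\|F(t)\|_{(R)} . \tag{16}$$

For the lower bounds we use Pinsker's inequality and two standard facts (Tsybakov 2009, Chapter 2). If two laws of the data have total variation distance at most $1/2$, the maximal squared risk is at least a constant times the squared distance between their parameters. If laws are indexed by $\theta\in\{0,1\}^M$, and any two whose indices differ in one coordinate have total variation distance at most $1/2$, every estimator of $\theta$ has maximal expected Hamming loss at least $M/4$ (Assouad's lemma).

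### A.3 Proofs

*Proof of Theorem 1.* (a) The law of $\{S(s_j)+\sigma(s_j)\varepsilon_j\}_{j\le2k}$ is determined by the law of the data for almost every $(s_1,\ldots,s_{2k})$. It is weakly continuous in these times, and so is determined for all of them. Take the times $t_1,t_1,\ldots,t_k,t_k$ and form differences. This determines the law of $\{\sigma(t_l)(\varepsilon_l-\varepsilon_l')\}_{l\le k}$.

The event that all differences are nonzero has positive probability and is independent of $V$. Conditionally on it, the log squared differences are $V(t_l)+W_l$, where the $W_l$ are independent of each other and of $V$. Near the origin, subtract their marginal log characteristic functions from the joint one. The $W_l$ cancel, leaving

$$\log Ee^{\mathrm i\sum_lu_lV(t_l)}-\sum_l\log Ee^{\mathrm iu_lV(t_l)} .$$

Since $k\ge2$, the derivative $\partial^k/\partial u_1\cdots\partial u_k$ at zero is $\mathrm i^k\Gamma_k(t_1,\ldots,t_k)$.

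(b) Divide $[0,1]$ into $k$ equal intervals $I_l$, and assign a random type $\eta_l\in\{0,1\}$ to each. In the first model the vector of types is uniform on $\{0,1\}^k$. In the second it is uniform on the vectors with even sum. Any $k-1$ types are independent and uniform in both models. The joint cumulant of all $k$ types is therefore $E\prod_l(\eta_l-1/2)$, which equals $0$ in the first model and $(-1/2)^k$ in the second.

The trajectories on $I_l$ will be a fixed function of $\eta_l$ and of auxiliary variables, which are independent across intervals and independent of the types. We arrange that

$$\text{for each }t\in I_l,\text{ the law of }S(t)+\sigma(t)\varepsilon\text{ given }\eta_l\text{ does not depend on }\eta_l. \tag{17}$$

If $m\le2k-1$, every configuration of times leaves some interval with at most one measurement. By (17), the conditional law of the data does not depend on the type of that interval. The two models then give the same law of the data.

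To obtain (17), let $Q$ be a positive integer, $\lambda=2^{-1/Q}$ and $a=(1-\lambda^2)^{1/2}$. With independent random signs $\xi_i$, set

$$\varepsilon=a\sum_{i\ge0}\lambda^i\xi_i .$$

Grouping the indices modulo $Q$ shows that $\varepsilon$ is a sum of $Q$ independent symmetric uniform variables (Wintner 1935). Its density is symmetric and log-concave with unit variance, and is thus bounded by $1$. By unimodality, $p$ and $xp$ have total variation at most $2$. Also $Ee^{|\varepsilon|/2}\le(2e^{1/2})^{1/2}<2$. Hence (B1) and (B2) hold. Moreover, $a\xi+\lambda\varepsilon$ has the law of $\varepsilon$ when $\xi$ is a further independent sign.

Fix an infinitely differentiable $z_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With new independent signs $\xi,\xi'$, put

$$z(x)=a\lambda^{x-1}z_0(x),\qquad Z(\theta)=z(\theta)\xi+z(\theta-1)\xi',\quad 0\le\theta\le2 .$$

For $0\le\theta\le1$,

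$$Z(\theta+1)+\lambda^{\theta+1}\varepsilon=z(\theta)\xi'+\lambda^\theta(a\xi+\lambda\varepsilon)\ \overset{d}{=}\ Z(\theta)+\lambda^\theta\varepsilon .$$

Consequently, if $U$ is independent and uniform on $[0,1]$, the law of $Z(U+y)+\lambda^{U+y}\varepsilon$ is the same for all $y\in[0,1]$.

Choose infinitely differentiable $\varphi_l,\bar\varphi_l$ with values in $[0,1]$ and supports in the interior of $I_l$, such that $\max\varphi_l=1$ and $\bar\varphi_l=1$ on the support of $\varphi_l$. With independent copies $(Z_l,U_l)$ of $(Z,U)$, define on $I_l$

$$\theta_l(t)=U_l+\eta_l\varphi_l(t),\qquad S(t)=\bar\varphi_l(t)Z_l\{\theta_l(t)\},\qquad V(t)=2(\log\lambda)\bar\varphi_l(t)\theta_l(t).$$

Where $\varphi_l=0$, the type does not enter. Elsewhere $\bar\varphi_l=1$ and the preceding invariance applies. This proves (17). As $Q\to\infty$, the trajectories and their derivatives of any fixed order tend to zero uniformly, so (A1) holds for large $Q$. At points with $\varphi_l(t_l)=1$, the two values of $\Gamma_k(t_1,\ldots,t_k)$ are $0$ and $(-\log\lambda)^k$.

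(c) Use the same types, standard normal errors and independent standard normal $\xi_l$. On $I_l$ let

$$S=\eta_l\sqrt\Delta\,\xi_l\varphi_l,\qquad V=\eta_l\log(1-\Delta\varphi_l^2).$$

A single measurement is standard normal for either type, so (17) holds. Now replace $\xi_l$ by $\xi_l1\{|\xi_l|\le A\}$, where $A^2=2\log(8kn)$. This changes each law of the full sample by at most $2kne^{-A^2/2}=1/4$ in total variation. For $\Delta=c/A^2$ with $c$ small, both modified models belong to $\mathcal P_0$. Their cumulant functions have $L^2$ distance at least a constant times $\Delta^k$, and the two-point bound gives the claim. ∎

Two lemmas prepare the proof of Theorem 2. In both, the trajectories $S,V$ and the estimate $\hat f$ are held fixed, and expectations refer to the times and errors of one subject. Put $r=f/\hat f$. By (A1) and (A2), the functions $r$, $\sigma$ and $r^2Y$ belong to $\mathcal H(\beta,C)$.

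For $y>0$ we have $\log(1+x^2/y^2)=2\int_0^\infty(1-\cos ux)e^{-yu}u^{-1}du$. Together with Frullani's integral, this gives $g_q(x)=\int_{[0,\infty)}\cos(ux)\,\nu_q(du)$. Here

$$\nu_q(du)=-2\,(e^{-2^{-q}u}-e^{-2^{1-q}u})\,\frac{du}{u},\qquad q\ge1,$$

and $\nu_0$ is the sum of $-2(e^{-u}-e^{-Nu})\,du/u$ and an atom of mass $2\log N$ at zero. All these measures have total variation $\lesssim1$, and

$$|\nu_q|(du)\le2^{1-q}e^{-2^{-q}u}du\quad(q\ge1),\qquad \int u^{2a}\,d|\nu_q|\le2(2a)!\,4^{qa}\quad(q\ge0,\ a=1,2,\ldots). \tag{18}$$

Let $\|\cdot\|_{\nu}$ denote the norm of the complex space $L^2(|\nu_q|)$, for the $q$ under consideration. The real bilinear form $[w,w']_q=\operatorname{Re}\int w\overline{w'}\,d\nu_q$ satisfies $|[w,w']_q|\le\|w\|_\nu\|w'\|_\nu$. With $\chi(u)=Ee^{\mathrm iu\varepsilon}$, define elements of this space by

$$W(y,z):u\mapsto e^{\mathrm iuy}\chi(zu),\qquad w(s)=r(s)W\{S(s),\sigma(s)\}.$$

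For measurements $X,X'$ at times $s,s'$, independence of the errors gives

$$r(s)r(s')\,Eg_q(X-X')=[w(s),w(s')]_q . \tag{19}$$

The projections $P_j$ act on the argument $s$ of $w$.

**Lemma 1.** *For $0\le q\le J_*$ and $j\ge b$,*

$$\sup_s\|w(s)\|_\nu\lesssim2^{-b/2},\qquad \sup_s\|(w-P_jw)(s)\|_\nu\lesssim2^{b/2-j\tau}+N^{-1}.$$

*Proof of Lemma 1.* We first show that, for real $y$ and $z\in[e^{-L/2}/2,\,2e^{L/2}]$,

$$\|W\|_\nu\lesssim2^{-b/2},\qquad \|\partial_yW\|_\nu+\|\partial_zW\|_\nu\lesssim2^{b/2}. \tag{20}$$

Pointwise in $u$, the two derivatives have moduli $u|\chi(zu)|$ and $u|\chi'(zu)|$. For $q=0$, (20) follows from boundedness of $\chi$ and $\chi'$, since $\int(1+u^2)\,d|\nu_0|\lesssim1$ and $2^b\lesssim1$.

Let $q\ge1$ and $\tau\ge1$. By Plancherel's theorem and (B1),

$$\int(|\chi|^2+|\chi'|^2)=2\pi\int(1+x^2)p(x)^2\,dx\le C .$$

By (18), the density of $|\nu_q|$ is at most $2^{1-q}$, and its product with $u^2$ is at most $C2^q$. This gives (20), because $2^q\le2^b\lesssim2^q$. If $\tau<1$, then (B2) gives $u\{|\chi(zu)|+|\chi'(zu)|\}\le C$, and (20) holds with $b=0$. The first assertion of the lemma follows.

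Now fix a dyadic interval of length $2^{-j}$ and a point $s_0$ in it. Let $S^\circ,\sigma^\circ,r^\circ$ be the Taylor polynomials at $s_0$ of degree $\lceil\tau\rceil-1$. Their errors on the interval are at most $C2^{-j\tau}$. The values of $\sigma^\circ$ lie in the range allowed in (20): this is clear for $\tau\le1$, and otherwise holds for large $n$ because $2^{-j}\le R^{-2}$. Hence $w^\circ=r^\circ W(S^\circ,\sigma^\circ)$ satisfies, on the interval,

$$\|w(s)-w^\circ(s)\|_\nu\lesssim2^{b/2-j\tau}.$$

If $\tau\le1$, then $w^\circ$ is constant in $s$. If $\tau>1$, write

$$w^\circ(s)(u)=r^\circ(s)\,E\big[e^{\mathrm iu\{S(s_0)+\sigma(s_0)\varepsilon\}}e^{\mathrm iuy(s)}\big],$$

where $y(s)=S^\circ(s)-S(s_0)+\{\sigma^\circ(s)-\sigma(s_0)\}\varepsilon$. We have $|y(s)|\le C2^{-j}(1+|\varepsilon|)$. Replace $e^{\mathrm iuy(s)}$ by the first $R$ terms of the exponential series. The result is a polynomial in $s$ of degree at most $R(\lceil\tau\rceil-1)\le d$, with coefficients in $L^2(|\nu_q|)$.

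By (B1), $E(1+|\varepsilon|)^R\le C^RR!$, so the remainder is at most $(Cu2^{-j})^R$ pointwise in $u$. By (18) and $2^{j-q}\ge R^2$, its norm is at most

$$(CR\,2^{q-j})^R\le(C/R)^R\le N^{-1}$$

for large $n$. In all cases, then, $w$ is within the asserted distance of a polynomial of degree at most $d$ on the interval. The operator $P_j$ reproduces this polynomial, and (8) completes the proof. ∎

**Lemma 2.** *Let $\hat Y^J$ be any of the surrogates (11), with $0\le J\le J_*$. With $v_J$ as in (3), uniformly in $t$,*

$$|E\hat Y^J(t)-r(t)^2Y(t)|\lesssim2^{-J},\qquad \operatorname{var}\hat Y^J(t)\lesssim v_J,\qquad \|\hat Y^J(t)\|_{(R)}\lesssim1+2^Jv_J .$$

*Proof of Lemma 2. Bias.* By (10), (11) and (19), $E\hat Y^J=P_\ell\sum_{q=0}^JF_q$, where

$$F_q(x)=\sum_{j=b}^B\big[(D_jw)(x),\,(P_{B+b-j}w)(x)\big]_q .$$

Since the operators $D_b,\ldots,D_B$ sum to $P_B$,

$$[w,w]_q-F_q=[w-P_Bw,\,w]_q+\sum_{j=b}^B[D_jw,\ w-P_{B+b-j}w]_q .$$

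By Lemma 1 and (8), the first term and the term with $j=b$ are $\lesssim2^{-B\tau}+N^{-1}$ in absolute value. Each remaining term is

$$\lesssim(2^{b/2-j\tau}+N^{-1})(2^{b/2-(B+b-j)\tau}+N^{-1})\lesssim2^{b(1-\tau)-B\tau}+N^{-1}.$$

We used that $2^{b/2-j'\tau}\le1$ for all $j'\ge b$, which holds because either $\tau\ge1$ or $b=0$. For the same reason $b(1-\tau)\le0$. As $B\tau\ge J$ and $N^{-1}\le C2^{-J}$, we obtain $\|[w,w]_q-F_q\|_\infty\lesssim2^{-J}$.

Put $D=\sigma(x)(\varepsilon-\varepsilon')$. By (2), (9) and (19),

$$\sum_{q=0}^J[w(x),w(x)]_q=r(x)^2\big\{Y(x)+E\log(1+4^{-J}/D^2)-E\log(1+D^2/N^2)\big\}.$$

The variable $D$ has a bounded density, and $\int\log(1+4^{-J}/y^2)\,dy=2\pi2^{-J}$. Thus the first expectation is at most $C2^{-J}$. The second is at most $CN^{-2}$. Finally, $P_\ell$ has norm $\lesssim1$ on bounded functions, and $\|P_\ell(r^2Y)-r^2Y\|_\infty\lesssim2^{-\ell\beta}\le2^{-J}$. This proves the bias bound.

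*Size of the weights.* Fix $q$ and $t$, and write $A(s,s')=A_{Jq}(t;s,s')$. This is a signed sum of $\lesssim1$ kernels

$$\int K_\ell(t,x)K_j(x,s)K_{j'}(x,s')\,dx,\qquad j+j'\le B+b .$$

Bound two factors by their suprema and integrate the third. By (8), the absolute value of each kernel is

$$\lesssim\min\{2^{j+j'},\,2^{\ell+\min(j,j')}\}\le\min\{2^{B+b},\,2^{\ell+(B+b)/2}\}.$$

If $B=b$, this is at most $2^{b+\ell}$. Otherwise $B=\lceil J/\tau\rceil$, and it is at most $2^b\min\{2^B,2^{\ell+B/2}\}$. The last expression is at most $C2^{b+J/\beta}$ if $\tau=\beta$, and at most $C2^{b+J\gamma}$ if $\tau=\alpha$. Since $2^b\lesssim2^q$,

$$\sup|A|\lesssim2^qm^2v_J . \tag{21}$$

Integrating first over $s'$ or $s$ and using (8) also gives

$$\sup_s\int|A|\,ds'+\sup_{s'}\int|A|\,ds\lesssim2^{J/\beta},\qquad \iint|A|\lesssim1 . \tag{22}$$

*Variance.* It suffices to treat each $q$ separately. We have $\|g_q\|_\infty\lesssim1$. For $q\ge1$ we also have $\int g_q^2=C2^{-q}$, by scaling. As $X-X'$ has a bounded conditional density,

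$$E\{g_q(X-X')^2\mid T,T'\}\lesssim2^{-q}$$

for all $q\ge0$. The $q$th part of (11) is a two-sample $U$-statistic. Denote its kernel by $H(O,O')$, where $O=(T,X)$. Hoeffding's decomposition bounds its variance by

$$\frac{E\{E(H\mid O)^2\}+E\{E(H\mid O')^2\}}{m_1}+\frac{EH^2}{m_1^2}.$$

By (22), the first numerator is $\lesssim2^{J/\beta}$. By (21) and (22),

$$EH^2\lesssim2^{-q}\sup|A|\iint|A|\lesssim m^2v_J .$$

The variance bound follows from $m_1\ge m/(4k)$.

*Higher moment.* The absolute value of the same statistic is $\lesssim m_1^{-2}\sum_{a,a'}|A(T_a,T_{a'})|$. Apply (15) conditionally on the second group, and then take the norm over that group. With $T$ an independent design time, this bounds the norm, in the sense of $\lesssim$, by

$$\Big\|\frac1{m_1}\sum_{a'}\int|A(s,T_{a'})|\,ds\Big\|_{(R)}+\frac1{m_1}\Big\|\frac1{m_1}\sum_{a'}|A(T,T_{a'})|\Big\|_{(R)} .$$

Apply (15) again to both sums, the second conditionally on $T$. By (21), (22) and $q\le J$, the result is

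$$\lesssim1+2^{J/\beta}/m+\sup|A|/m^2\lesssim1+2^Jv_J .\qquad ∎$$

*Proof of Theorem 2, upper bounds.* The definition (4) gives

$$v_{J_*}\le Cn\delta^2,\qquad 2^{\ell_*}/N\le C\delta^2 . \tag{23}$$

The estimate $\tilde f$ averages at least $N/3$ independent terms, each with bound and variance $\lesssim2^{\ell_*}$. Its bias is $\lesssim2^{-\ell_*\beta}\le\delta$. By (14), (16) and (23), $E\|\tilde f-f\|_\infty^2\lesssim\delta^2$. Since $\|\hat f-f\|_\infty\le2\|\tilde f-f\|_\infty+N^{-1}$,

$$E\|r-1\|_\infty^2\lesssim\delta^2 . \tag{24}$$

Fix $h\le k$ and one half of the subjects. Condition on all trajectories and on the data of the other half, and write $E^*$ for conditional expectation. The $Z_{ih}$ in this half are then independent, and so are the factors of each product in (12).

Put $y_l^J=E^*\hat Y_{il}^J(t_l)$ for $-1\le J\le J_*$, and $y_l^{J_*+1}=(r^2Y_i)(t_l)$. Lemma 2 gives $|y_l^J-y_l^{J-1}|\lesssim2^{-J}$ for $0\le J\le J_*+1$. Expand $\prod_ly_l^{J_*+1}$ into products of these increments. The products omitted from (12) have $\sum_lJ_l>J_*$, and there are $\lesssim1$ of them. Hence

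$$\Big|E^*Z_{ih}(t)-\prod_{l=1}^h(r^2Y_i)(t_l)\Big|\lesssim\delta . \tag{25}$$

The function $x\mapsto v_x$ is increasing and log-convex, and $v_0\le1$. Thus $v_xv_y\le v_0v_{x+y}\le v_{x+y}$. The factors in (12) have conditional means $\lesssim1$ in absolute value and conditional variances $\lesssim v_{J_l}$. The conditional variance of each product is therefore

$$\lesssim\sum_{\emptyset\ne A\subset\{1,\ldots,h\}}\ \prod_{l\in A}v_{J_l}\lesssim v_{J_*}.$$

Similarly, its conditional norm $\|\cdot\|_{(R)}$ is $\lesssim\prod_l(1+2^{J_l}v_{J_l})\lesssim1+2^{J_*}v_{J_*}$. The same two bounds hold for $Z_{ih}$, which is a sum of $\lesssim1$ products. By (14), (16) and (23), with the sum taken over the chosen half,

$$\Big(E^*\Big\|\frac1n\sum_i(Z_{ih}-E^*Z_{ih})\Big\|_\infty^2\Big)^{1/2}\lesssim\Big(\frac{v_{J_*}}n\Big)^{1/2}+\frac{1+2^{J_*}v_{J_*}}n\lesssim\delta+\frac1n . \tag{26}$$

Let $\tilde M_h=n^{-1}\sum_{i=1}^n\prod_lY_i(t_l)$. Truncation does not increase the distance to $\tilde M_h$, since $|Y_i|\le5L$. Combining (24)–(26) for the two halves gives $E\|\hat M_h-\tilde M_h\|_\infty^2\lesssim\delta^2+n^{-2}$. The polynomial (13) is Lipschitz on bounded sets. Evaluated at the $\tilde M_h$ it equals the symmetric function $\tilde\Gamma_k$, because cumulants of order $k\ge2$ are unaffected by the shift $\kappa$. This proves (5).

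The functions $\prod_{l\le h}Y_i(t_l)$ are uniformly bounded and uniformly Lipschitz for the metric $|t-t'|^{\min(\beta,1)}$, which has a finite entropy integral. Symmetrization and Dudley's inequality give $E\|\tilde M_h-E\tilde M_h\|_\infty^2\le C/n$. Hence $E\|\tilde\Gamma_k-\Gamma_k\|_\infty^2\le C/n$, and (6) follows. ∎

*Proof of Theorem 2, lower bound.* Here $m$ is the original number of measurements, the errors are standard normal and the design is uniform. The $k$th cumulant $c_k(\pi_0)$ of a Bernoulli variable $\eta$ with mean $\pi_0$ is a polynomial of the form $\pi_0+O(\pi_0^2)$. Fix a small $\pi_0>0$ at which $c_k$ and its derivative are positive. Fix also a nonzero function $\varphi_0\ge0$ in $\mathcal H(\beta,L/2)$ with support in $(1/2,1)$.

*The parametric term.* Take $S=0$ and $V=\eta\varphi_0$, and compare the means $\pi_0$ and $\pi_0+cn^{-1/2}$. For small $c$ the total variation distance is at most $1/2$, even if all $\eta_i$ are observed. The two-point bound gives the term $n^{-1}$.

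*A family of perturbations.* Let $0<x\le1$ and $x^{1/\beta}\le y\le1$. Put

$$M=\lceil1/y\rceil,\qquad h_1=\frac1{2M}\in[y/4,\,y/2],\qquad \Delta=c_0x,$$

where $c_0\le1/2$ is a small constant. Fix a nonzero infinitely differentiable $\varphi$ with values in $[0,1]$ and support in $(0,1)$. For $\theta\in\{0,1\}^M$ define

$$a_\theta(t)=\sum_{l=1}^M\theta_l\,\varphi(t/h_1-l+1),\qquad V_\theta=\varphi_0+\log(1-\Delta a_\theta^2),\qquad V=\eta V_\theta .$$

The logarithmic term has Hölder norm at most $C\Delta h_1^{-\beta}\le Cc_0$, so $V\in\mathcal H(\beta,L)$ for small $c_0$. Suppose that signals can be chosen so that neighboring $\theta$ give laws at total variation distance at most $1/2$. Each differing coordinate contributes at least $c\Delta^2h_1$ to $\|V_\theta-V_{\theta'}\|_2^2$. Assouad's lemma then gives

$$\max_\theta E\|V_{\check\theta}-V_\theta\|_2^2\ge cx^2\quad\text{for every estimator }\check\theta. \tag{27}$$

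The cumulant function is $\Gamma_{k,\theta}=c_k(\pi_0)\prod_lV_\theta(t_l)$. Restricting $t_2,\ldots,t_k$ to $(1/2,1)$ shows that $\|\Gamma_{k,\theta}-\Gamma_{k,\theta'}\|_2\ge c\|V_\theta-V_{\theta'}\|_2$. Given $\check\Gamma$, choose $\check\theta$ so that $\Gamma_{k,\check\theta}$ is closest to it. Then (27) shows that $\check\Gamma$ has maximal risk at least $cx^2$.

It remains to verify the total variation condition for the two terms of (4). We use the following bound. For centered normal laws with covariance matrices $\Sigma,\Sigma'\succeq I/2$, the sum of the two Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le2\|\Sigma-\Sigma'\|_F^2, \tag{28}$$

where $\|\cdot\|_F$ is the Frobenius norm.

*The first term of (4).* Take $x=(nm)^{-\beta/(2\beta+1)}$, $y=x^{1/\beta}$ and $S=0$. Reveal the $\eta_i$ and condition on the times. For neighboring $\theta$, the covariance matrices of a subject are diagonal. They differ by at most $\Delta$, and only at times in one interval of length $h_1$. By (28), the divergence for the full sample is at most $2nmh_1\Delta^2\le c_0^2$. Pinsker's inequality gives the required condition.

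*The second term of (4).* Take

$$x=(nm^2)^{-1/(2+\gamma)},\qquad y=x^{\min\{1/\beta,\,1/(2\alpha)\}},\qquad h_2=x^{1/(2\alpha)}/4 .$$

Then $h_2\le h_1$ and $h_1h_2\le x^\gamma/8$. We may assume that $nx^2\ge1$ and $nmx^{2+1/\beta}\ge1$, since otherwise one of the previous bounds is larger. It follows that

$$mh_2\le1/4 . \tag{29}$$

Indeed, if $\beta\le2\alpha$, then $(mx^{1/(2\alpha)})^2=1/(nx^2)$. If $\beta>2\alpha$, then $mx^{1/(2\alpha)}=1/(nmx^{2+1/\beta})$.

Let $\omega$ be infinitely differentiable, supported in $(-1,1)$, and such that $\sum_{z\in\mathbb Z}\omega(t-z)^2=1$. With i.i.d. variables $\xi_z$, independent of $\eta$ and drawn anew for each subject, set

$$S(t)=\eta\sqrt\Delta\,a_\theta(t)\sum_z\xi_z\,\omega(t/h_2-z). \tag{30}$$

First let the $\xi_z$ be standard normal. Given the times and $\eta=1$, a subject's measurements are centered normal with covariance matrix $\Sigma_\theta\succeq I/2$. The variance at time $t$ is $e^{\varphi_0(t)}$ for every $\theta$, because $a_\theta$ and $\varphi_0$ have disjoint supports. For neighboring $\theta$, an off-diagonal entry changes by at most $\Delta$. It changes only if its two times are within $2h_2$ of each other and one of them lies in the affected interval. Hence

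$$E\|\Sigma_\theta-\Sigma_{\theta'}\|_F^2\le8m^2h_1h_2\Delta^2 .$$

Subjects with $\eta=0$ contribute nothing. By (28), the divergence for the full sample is at most $2c_0^2$, so the total variation distance is at most $c_0$.

Normal coefficients violate (A1). Fix an integer $Q\ge2+\gamma+1/(2\alpha)$, and replace their law by the $Q$-point Gauss–Hermite law, which is bounded and has the same moments up to order $2Q-1$. The signal (30) then has Hölder norm at most $C\sqrt\Delta\,h_2^{-\alpha}\le C\sqrt{c_0}$, so the model is in $\mathcal P_0$ for small $c_0$.

To bound the effect of this replacement, let $\xi$ and $\xi'$ have the two laws, and let $\varepsilon$ be an independent standard normal variable. Taylor's formula in $L^1$ for translates of the normal density shows that $\varepsilon+a\xi$ and $\varepsilon+a\xi'$ have total variation distance at most $Ca^{2Q}$, for every real $a$.

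Replace the coefficients one at a time, conditioning on the times, the $\eta_i$ and all other coefficients. After centering, standardizing the errors and rotating, each replacement is such a one-dimensional problem. In it $a^2\le2\Delta N_z$, where $N_z$ counts the subject's times in the support of the $z$th bump. By (29), $N_z$ is binomial with mean at most $1/2$, so $EN_z^Q\le C$. There are at most $Cn/h_2$ relevant coefficients, and $n\le x^{-2-\gamma}$. The total change in variation distance is therefore at most

$$Cnh_2^{-1}\Delta^Q\le Cc_0^Q\,x^{Q-2-\gamma-1/(2\alpha)}\le Cc_0^Q .$$

Neighboring admissible models have distance at most $c_0+2Cc_0^Q$, which is below $1/2$ for small $c_0$. This proves (7). ∎

*Proof of Theorem 3.* (a) Let $e=\|\hat G_V-G_V\|_\infty$, which bounds the operator norm of the difference. By (6), $e\le g/2$ with probability tending to one. On this event, Weyl's inequality gives $|\hat\rho_j-\rho_j|\le e$, and the theorem of Davis and Kahan (1970) gives $\|\hat\psi_j-\psi_j\|_2\le Ce/g$ for a suitable sign. Also $\hat\rho_j\ge g/2$ and $\|\psi_j\|_\infty\le L^2/g$. The identity

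$$\hat\rho_j\hat\psi_j(s)-\rho_j\psi_j(s)=\int(\hat G_V-G_V)(s,t)\hat\psi_j(t)\,dt+\int G_V(s,t)(\hat\psi_j-\psi_j)(t)\,dt$$

then gives $\|\hat\psi_j-\psi_j\|_\infty\le C_ge$, where $C_g$ also depends on $g$. The upper bound follows from (6).

In the families used for (27), $G_V$ has rank one. Its nonzero eigenvalue is at least $\pi_0(1-\pi_0)\|\varphi_0\|_2^2$, and its eigenfunction is $\psi_\theta=V_\theta/\|V_\theta\|_2$. We have

$$V_\theta=\frac{\|\varphi_0\|_2^2}{\langle\psi_\theta,\varphi_0\rangle}\,\psi_\theta,\qquad \langle\psi_\theta,\varphi_0\rangle\ge\|\varphi_0\|_2^2/L .$$

The first expression is invariant under a change of sign of $\psi_\theta$. Thus $\|V_\theta-V_{\theta'}\|_2\le C\min_\pm\|\psi_\theta\pm\psi_{\theta'}\|_2$. Choosing the $\psi_\theta$ closest to $\check\psi$ up to sign and applying (27) gives the lower bound $c\delta_{n,m}^2$ whenever $\delta_{n,m}\ge n^{-1/2}$.

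For the term $n^{-1}$, take $S=0$ and $V=2\xi_1e_1+\xi_2e_2$. Here $e_1,e_2$ are fixed orthogonal functions in $\mathcal H(\beta,L/3)$ with equal positive $L^2$ norms, and $\xi_1,\xi_2$ are symmetric signs with correlation $\varrho$. Compare $\varrho=0$ with $\varrho=1/(2\sqrt n)$. Even if the signs are observed, the divergence is at most $1/4$. The leading eigenfunctions form the angle $\frac12\arctan(4\varrho/3)$, and the eigengap is at least $3\|e_1\|_2^2$. The two-point bound completes part (a).

(b) If $m\ge xm_n^*$ with $x\ge1$, then

$$\sqrt n\,\delta_{n,m}\le\max\{x^{-\beta/(2\beta+1)},\ x^{-2/(2+\gamma)}\}.$$

For $C_3$ large enough, (5) therefore gives $nE\|\hat G_V-\tilde G_V\|_\infty^2\to0$. With $U_i=V_i-EV$ and $\bar U$ their average,

$$\sqrt n(\tilde G_V-G_V)(s,t)=\frac1{\sqrt n}\sum_{i=1}^n\{U_i(s)U_i(t)-G_V(s,t)\}-\sqrt n\,\bar U(s)\bar U(t).$$

The last term is $O_p(n^{-1/2})$ uniformly, since $E\|\bar U\|_\infty^2\le C/n$. The summands are i.i.d., bounded, and uniformly Lipschitz for a continuous metric with finite entropy integral. By the theorem of Jain and Marcus (1975), they obey the central limit theorem in $C([0,1]^2)$. Finally, $m=o(m_n^*)$ implies $n\delta_{n,m}^2\to\infty$, and the last assertion follows from (7). ∎
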